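\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\fd}{f^\delta}
\newcommand{\Reg}[2]{\mathcal{R}_{#1}^{#2}}
\newcommand{\Fun}[2]{\mathcal{F}_{#1}^{#2}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Ha}{\mathcal{H}^{N-1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Sharp Convergence Rates for Derivative Free\\ Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pontow and Scherzer replaced the total variation and the Sobolev seminorms in variational denoising by the double integrals of Bourgain, Br\'ezis and Mironescu, and proved that the minimizers converge. We determine how fast. For kernels of width $\ve$ the $L^2$-error is $O(\ve^{1/2})$ on every bounded Lipschitz domain, under an integrability condition on the data alone. For the total variation this exponent is optimal, even for $C^1$-domains and two-valued images. For total variation denoising of periodic images in $L^q$, in any dimension $N\ge2$, the exact worst-case order is $\min\{\frac{q-2}{2},\frac{q-1}{q+1}\}$. In particular, it is one for bounded data.
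\end{abstract}

\section{Introduction}

Variational denoising recovers an image from data $\fd\in L^2(\Omega)$, $\Omega\subset\R^N$, as the minimizer $f$ of
\[
 \Fun0p(u):=\tfrac12\|u-\fd\|_2^2+\alpha\Reg0p(u),\qquad\alpha>0 .
\]
Here $\Reg01(u):=|Du|(\Omega)$ is the total variation, as in \cite{ROF}, and $\Reg0p(u):=\int_\Omega|\nabla u|^p$ for $1<p<\infty$. By \cite{BBM,Dav,Pon} these regularization terms are limits of the derivative free expressions
\[
 \Reg\varphi p(u):=\frac1{K_{p,N}}\int_\Omega\int_\Omega\frac{|u(x)-u(y)|^p}{|x-y|^p}\,\varphi(x-y)\,dy\,dx .
\]
The kernel $\varphi$ is a radial, radially nonincreasing probability density on $\R^N$, and $K_{p,N}$ is the mean of $|\sigma_1|^p$ over the unit sphere. Let $\Fun\varphi p$ be the denoising functional with $\Reg\varphi p$ in place of $\Reg0p$. Pontow and Scherzer \cite{PS} showed for bounded $C^1$-domains that it has a unique minimizer $f_\varphi$. Their main result is that $\Fun{\varphi_n}p$ $\Gamma$-converges to $\Fun0p$ when the kernels $\varphi_n$ concentrate at the origin, and that a subsequence of $(f_{\varphi_n})$ converges to $f$. The proof uses compactness and gives no error bound. See \cite{AK} and \cite[Section 9.1]{DM} for related qualitative results.

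In this paper we make the result of \cite{PS} quantitative. Let $m_\varphi$ and $m_0$ be the minimal values, and measure the width of the kernel by
\[
 \ve_k:=\Big(\int_{\R^N}\min\{1,|h|\}^k\varphi(h)\,dh\Big)^{1/k},\qquad k=1,2 .
\]
These numbers tend to zero exactly when the kernels concentrate. For every bounded Lipschitz domain, every $p$, every kernel and all $\fd\in L^2\cap L^{p^*}$ we show in Theorem \ref{th:dom} that
\[
 |m_\varphi-m_0|\le C\ve_1\qquad\text{and}\qquad\|f_\varphi-f\|_2\le C\ve_1^{1/2}.
\]
For $p=1$ the exponent $1/2$ cannot be increased, even for the $C^1$-domains of \cite{PS} (Theorem \ref{th:lowdom}). The obstruction comes from the boundary. For $p=1$ and periodic data in $L^q$, $2\le q\le\infty$, we prove in all dimensions $N\geq2$ that
\[
 \|f_\varphi-f\|_2\le C\ve_2^{\vartheta(q)},\qquad
 \vartheta(q):=\begin{cases}(q-2)/2&\text{if }2\le q\le3,\\ (q-1)/(q+1)&\text{if }3\le q\le\infty,\end{cases}
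\]
and that this order is exact for every $q$ (Theorems \ref{th:per} and \ref{th:lowper}). Thus merely bounded periodic data give first order convergence, while $L^2$-data admit no uniform rate. Optimality is meant in the worst case over a ball of data. We do not claim it for $p>1$, and we do not determine the rate for $p=1$ and unbounded data in the presence of a boundary.

Nonlocal-to-local rates are known for linear problems \cite{BdT,HST} and, under regularity assumptions on the solutions, for the $p$-Laplacian \cite{WFT}. The next term in the $\Gamma$-expansion of such energies is studied in \cite{CNP}. Rates for finite difference versions of total variation denoising are found in \cite{WL,DM}. As in \cite{WL}, we compare minimal values and then use strong convexity. For $p=1$ the closest work we know is by Garc\'ia Trillos, Murray and Thorpe \cite{GMT}, who treat Cheeger constants for a similar functional on closed manifolds. In their Theorem 2.2 the kernel width contributes $\ve^2$ to the upper bound, but $\ve^{1/3}$ to the lower bound. They observe that their tools also apply to denoising. They also point out that the total variation lacks a natural mollifier adapted to the kernel, such as exists for $p=2$ \cite{BIK}.

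Our proofs rest on two inequalities that, to our knowledge, are new. Lemma \ref{le:moll} supplies an adapted mollifier for all $p$. Proposition \ref{pr:second} is a lower bound for the nonlocal perimeter with an error of second order, valid for arbitrary sets. Other borrowed ideas are credited where they are used.

\bigskip\textbf{Notations.}
The set $\Omega$ is bounded and open with Lipschitz boundary, or it is a flat torus. On a torus, functions are periodic and the inner integral in $\Reg\varphi p$ extends over $\R^N$. We write $p^*$ for the dual index, $|E|$ for Lebesgue measure and $x=(x',x_N)$. The letters $c,C$ denote positive constants that may change from line to line.

An index $r>0$ in place of $\varphi$ refers to the kernel $\chi_{B_r}/|B_r|$. Every admissible $\varphi$ is an average of these kernels with respect to a probability measure $\mu$ on $(0,\infty)$. Therefore
\begin{equation}\label{eq:mix}
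 \Reg\varphi p=\int\Reg rp\,d\mu(r),\qquad\int\min\{1,r\}^k\,d\mu(r)\le C\ve_k^k .
\end{equation}
We write $\Reg rp(u;U)$ when $\Omega$ is replaced by $U$, and we put
\[
 P(E):=\Reg01(\chi_E),\qquad P_\varphi(E):=\Reg\varphi1(\chi_E),\qquad k_r(h):=\frac{\chi_{B_r}(h)}{K_{1,N}|B_r||h|}.
\]
For $N\ge2$ the norm $\|k_r\|_1$ is a constant multiple of $1/r$. By $\partial E$ we mean the set of points all of whose neighbourhoods meet both $E$ and $E^c$ in positive measure.

\section{Variational Analysis}

We first recall three standard facts, which also hold for the local functionals. Strong convexity gives
\begin{equation}\label{eq:strong}
 \tfrac12\|u-f_\varphi\|_2^2\le\Fun\varphi p(u)-m_\varphi .
\end{equation}
Next,
\begin{equation}\label{eq:apriori}
 \alpha\Reg\varphi p(f_\varphi)\le m_\varphi\le\tfrac12\|\fd\|_2^2,\qquad\|f_\varphi\|_q\le\|\fd\|_q\quad(2\le q\le\infty).
\end{equation}
For the last bound let $b$ be nondecreasing and Lipschitz. For small $s>0$, replacing $f_\varphi$ by $f_\varphi-s\,b(f_\varphi)$ does not increase the regularization term. Hence $\int(f_\varphi-\fd)b(f_\varphi)\le0$, and we take for $b$ the truncations of $|t|^{q-2}t$.

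Finally, let $p=\alpha=1$. Then for almost every $t$ the set $\{f_\varphi>t\}$ minimizes
\begin{equation}\label{eq:level}
 J_{\varphi,t}(E):=P_\varphi(E)+\int_E(t-\fd)\,dx
\end{equation}
(cf.\ \cite{Cha}). Indeed, $\int(\fd-f_\varphi)u\le\Reg\varphi1(u)$ for all $u$, with equality for $u=f_\varphi$. By the coarea formula equality holds for almost all superlevel sets of $f_\varphi$, and these also minimize $\int_E(t-f_\varphi)$.

The point of the following lemma is that the constant is exactly one, although the mollifier acts on the scale of the kernel.

\begin{lemma}\label{le:moll}
There are an integer $L$ and a radial probability density $\eta\in C_c^\infty(B_L)$, depending only on $N$, such that $\eta_r:=r^{-N}\eta(\cdot/r)$ satisfies
\[
 \int_U|\nabla(\eta_r*u)|^p\,dx\le\Reg rp(u;U+B_{Lr})
\]
for all $1\le p<\infty$, $r>0$, open sets $U$ and $u\in L^1_{\rm loc}(U+B_{Lr})$.
\end{lemma}

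\begin{proof}
Let $r=1$ and fix a unit vector $\sigma$. We say that a probability measure has \emph{length law} $\pi$ if it is the expectation of the uniform distribution on a random segment $[Y,Y+\ell\sigma]$, where $\ell$ has law $\pi$. We construct $\eta$, independent of $\sigma$, whose length law has the density $g_0(\ell):=N\ell^{N-1}\chi_{(0,1)}(\ell)$.

Let $\theta(t):=(1-t^2)_+^{N+1}$ and $\{\theta>s\}=(-a(s),a(s))$. Then
\[
 \theta=\int_0^1\chi_{(-a(s),a(1-s))}\,ds,
\]
and all these intervals have length at least $a(1/2)$. Let $\eta^0$ be the probability density proportional to $\theta(|x|/L)$. On a line parallel to $\sigma$ at distance $L\sqrt{1-b^2}$ from the origin, its profile is a fixed multiple of $b^{2N+2}\theta(t/(Lb))$. So $\eta^0$ is a mixture of segments of random length $S\ge Lb\,a(1/2)$. The law of $S/L$ depends neither on $L$ nor on $\sigma$, and $\mathbb E[(S/L)^{-N}]<\infty$ because of the factor $b^{2N+2}$.

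Cut each segment with $S\ge1$ into $\lfloor S\rfloor-1$ pieces of length one and two equal pieces with length in $[\frac12,1)$. This shows that $\eta^0$ has a length law $\pi_1\delta_1+\pi'$, where $\pi'$ is a measure on $(0,1)$ and
\[
 \int\tau^{-N}d\pi'(\tau)\le\mathbb E[S^{-N}]+2^{N+1}\mathbb E[S^{-1}].
\]
Fix $L$ so large that this is at most $1/3$. Then $\pi_1\ge2/3$, and the positive operator $Tg(\ell):=\pi_1^{-1}\int g(\ell/\tau)\tau^{-1}d\pi'(\tau)$ satisfies $Tg_0\le g_0/2$. Hence
\[
 g:=\pi_1^{-1}\sum_{k\ge0}T^{2k}(g_0-Tg_0)
\]
satisfies $0\le g\le2g_0$ and $\pi_1(g+Tg)=g_0$. Integration gives $\int g=1$. If we dilate $\eta^0$ by an independent random factor with density $g$, the new length law has density $\pi_1(g+Tg)=g_0$. A further convolution with a smooth radial mollifier only translates the segments. This defines $\eta$, and we enlarge $L$ so that $B_L$ contains its support.

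For smooth $u$ we now have
\begin{equation}\label{eq:rep}
 \partial_\sigma(\eta*u)(x)=\mathbb E\Big[\frac{u(x-Y)-u(x-Y-\ell\sigma)}{\ell}\Big].
\end{equation}
With $V:=U+B_L$, Jensen's inequality gives
\[
 \int_U|\partial_\sigma(\eta*u)|^p\le\int_0^1N\ell^{N-1}\int_{V\cap(V+\ell\sigma)}\frac{|u(x)-u(x-\ell\sigma)|^p}{\ell^p}\,dx\,d\ell .
\]
Averaging over $\sigma$ proves the claim. For general $u$ apply this to mollifications of $u$ on relatively compact subsets of $U$, and use Jensen's inequality once more.
\end{proof}

\subsection{The Case of a Bounded Domain}

Let $\Omega_t:=\{x\in\Omega:\dist(x,\partial\Omega)>t\}$. Cover $\partial\Omega$ by finitely many charts in which $\Omega$ lies above a Lipschitz graph in a direction $e^j$. Gluing large multiples of the $e^j$ by a partition of unity gives a field $X\in C_c^\infty(\R^N;\R^N)$ such that the diffeomorphisms $\Phi_t:=\mathrm{id}+tX$ map $\Omega$ into $\Omega_t$ for all small $t>0$. Moreover, there is a constant $A$ with the following property. If $x,x+h\in\Omega$ are close to each other and to $\partial\Omega$, then for some $j$ the polygon through
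\begin{equation}\label{eq:poly}
 x,\qquad x+A|h|e^j,\qquad x+h
\end{equation}
lies in $\Omega$.

\begin{lemma}\label{le:dom}
There are $r_0,C>0$, depending only on $\Omega$ and $p$, such that for $r\le r_0$ and $S_ru:=(\eta_r*u)\circ\Phi_{Lr}$
\begin{gather}
 \Reg0p(S_ru)\le(1+Cr)\Reg rp(u),\qquad\|S_ru-u\|_p^p\le Cr^p\Reg rp(u),\label{eq:S}\\
 \Reg rp(u)\le\Reg0p(u)+C\Reg0p(u;\Omega\setminus\Omega_{Cr}).\label{eq:up}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality follows from Lemma \ref{le:moll} with $U=\Omega_{Lr}$ and a change of variables. For the second, Jensen's inequality gives
\[
 \|S_ru-u\|_p^p\le Cr^{-N}\iint_{\Omega^2\cap\{|x-y|<Cr\}}|u(x)-u(y)|^p\,dx\,dy .
\]
Any such pair is joined by points $x=x_0,\dots,x_k=y$ of $\Omega$ with steps shorter than $r/3$, where $k$ is fixed. Let $z_0=x$ and $z_k=y$, and average the inequality $|u(x)-u(y)|^p\le k^p\sum_i|u(z_i)-u(z_{i+1})|^p$ over $z_i\in\Omega\cap B_{r/3}(x_i)$, $0<i<k$. These sets have measure at least $cr^N$. We enlarge the domain of integration to all chains in $\Omega$ with steps shorter than $r$, and integrate over $x$ and $y$. This bounds the double integral by $C$ times the same integral over $\{|x-y|<r\}$, hence by $Cr^{N+p}\Reg rp(u)$.

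For \eqref{eq:up} let $u$ first be smooth in $\Omega$. By Jensen's inequality the pairs with $[x,x+h]\subset\Omega$ contribute at most $\Reg0p(u)$. For the other pairs we integrate $\nabla u$ along \eqref{eq:poly}. This polygon has length at most $C|h|$ and lies in $\Omega\setminus\Omega_{Cr}$, and for fixed $h$ and $j$ it depends on $x$ by translation. This gives the second term. The general case follows by approximation. For $p=1$ we use strict approximation, under which the variation on the relatively closed set $\Omega\setminus\Omega_{Cr}$ is upper semicontinuous.
\end{proof}

\begin{theorem}\label{th:dom}
Let $\Omega\subset\R^N$ be bounded and open with Lipschitz boundary. Let $1\le p<\infty$, $q:=\max\{2,p^*\}$ and $\|\fd\|_q\le M$. There is $C=C(\Omega,p,\alpha,M)$ such that for every kernel $\varphi$
\[
 |m_\varphi-m_0|+\|f_\varphi-f\|_2^2\le C\ve_1 .
\]
\end{theorem}

\begin{proof}
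Since $q^*\le p$, the fidelity term is Lipschitz with respect to $\|\cdot\|_p$ on bounded subsets of $L^q$. By \eqref{eq:apriori} all functions below lie in such a subset. Thus \eqref{eq:S} gives $m_0\le\Fun0p(S_rf_r)\le m_r+Cr$ for $r\le r_0$. As $m_0\le C$, we obtain $m_0\le\Fun rp(f_\varphi)+C\min\{1,r\}$ for all $r$. By \eqref{eq:mix},
\[
 m_0\le m_\varphi+C\ve_1 .
\]

For the opposite bound we use inward translations, in the spirit of \cite{Sav}. For small $t$,
\[
 \Reg0p(f\circ\Phi_t)\le(1+Ct)\Reg0p(f;\Omega_t),\qquad\|f\circ\Phi_t-f\|_p^p\le Ct^p\Reg0p(f).
\]
So $\Fun0p(f)\le\Fun0p(f\circ\Phi_t)$ implies $\Reg0p(f;\Omega\setminus\Omega_t)\le Ct$. By \eqref{eq:up}, $\Reg rp(f)\le\Reg0p(f)+Cr$ for $r\le r_0$. For $r>r_0$ we have $\Reg rp(f)\le\Reg{r_0}p(f)+C\|f\|_p^p\le C$ by Poincar\'e's inequality. Integrating with respect to $\mu$ gives
\[
 m_\varphi\le\Fun\varphi p(f)\le m_0+C\ve_1 .
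\]
The two bounds and \eqref{eq:strong} prove the theorem.
\end{proof}

\begin{remark}
The maps $\fd\mapsto f_\varphi$ and $\fd\mapsto f$ are nonexpansive in $L^2$. Truncating the data, we recover $f_{\varphi_n}\to f$ in $L^2$ for every $\fd\in L^2$ and every concentrating sequence of kernels.
\end{remark}

\subsection{The Periodic Case}

From now on $p=1$ and $N\ge2$. Mollification blurs an edge over a width $r$, which costs $O(r)$ in the fidelity term. We shall sharpen the blurred edge again at almost no cost in total variation.

To allow for rescaling we work on the tori $\R^N/\lambda\Z^N$, $\lambda\ge1$. Up to Proposition \ref{pr:second}, constants depend only on $N$ unless indicated otherwise, and $r$ is smaller than such a constant. A set $F$ is a \emph{$\Lambda$-minimizer} if $P(F)\le P(G)+\Lambda|F\sd G|$ for all $G$. We need the following classical results \cite[Chapters 21--28]{Mag}.

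\begin{theorem}\label{th:reg}
\begin{enumerate}
\item[(a)] If $F$ is a $2$-minimizer, then $\Ha(\partial F)=P(F)$, and $cs^{N-1}\le\Ha(\partial F\cap B_s(x))\le Cs^{N-1}$ for $x\in\partial F$ and $s\le c$.
\item[(b)] If $F_k$ are $2$-minimizers, $x_k$ are points and $s_k\to0$, then a subsequence of $(F_k-x_k)/s_k$ converges in $L^1_{\rm loc}$ to a local perimeter minimizer in $\R^N$. Its boundary is smooth outside a closed set, which is empty for $N\le7$ and has dimension at most $N-8$ otherwise.
\item[(c)] There is $\beta_0>0$ with the following property. Let $F$ be a $\Lambda$-minimizer, $H$ a half-space, $s\le\frac14$ and $\beta:=\Lambda s+s^{-N}|(F\sd H)\cap B_s(x)|\le\beta_0$. Rescale $B_s(x)$ to $B_1$. Then in $B_{1/2}$ the set $F$ is the subgraph over $\partial H$ of a function $\gamma$ with $\|\gamma\|_{C^{1,2/5}}+\|\gamma\|_{W^{2,2}}\le C\beta$, and its mean curvature is bounded by $\Lambda s$.
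\end{enumerate}
\end{theorem}

In (c), the small excess regularity theorem provides a graph with bounded $C^{1,2/5}$-norm. The bounds linear in $\beta$ then follow from interior Schauder estimates and difference quotients for the mean curvature equation \cite[Chapter 8]{GT}.

Call $B_t(y)$ \emph{$\beta$-flat} for $F$ if $|(F\sd H)\cap B_t(y)|\le\beta t^N$ for some half-space $H$. Given $\beta\in(0,\frac14)$, let $s_F(x)$ be the supremum of all $s\in[0,\beta]$ such that every ball contained in $B_s(x)$ is $\beta$-flat for $F$. The function $s_F$ is $1$-Lipschitz. The next lemma is a weak form, for $2$-minimizers, of an estimate of Cheeger and Naber \cite{CN}. We prove it by a standard covering argument.

\begin{lemma}\label{le:scale}
Every $2$-minimizer satisfies $\int_{\partial F}s_F^{-3}\,d\Ha\le C(\beta)P(F)$.
\end{lemma}

\begin{proof}
We claim that there are $\bar s,c>0$, depending on $\beta$, such that for $s\le\bar s$ and every $x$ the set $B_s(x)\cap\{s_F<cs\}$ is covered by finitely many balls whose radii satisfy $\sum_i t_i^{N-4}\le\frac12s^{N-4}$. For $N\le7$ we claim that this set is empty.

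Otherwise there are counterexamples $F_k,x_k,s_k$ with $s_k\to0$ and $c=1/k$. Take a limit as in Theorem \ref{th:reg}(b). Cover its singular points in $\overline{B_1}$, if there are any, by finitely many open balls with $\sum_i t_i^{N-4}\le\frac12$. Each remaining point of $\overline{B_1}$ is the centre of a ball in which the limit is as flat as we wish, and the same holds for all late members of the sequence. By Theorem \ref{th:reg}(c), all balls inside the concentric ball of half the radius are then $\beta$-flat. By compactness, $s_{F_k}/s_k$ is bounded below outside the covering balls, a contradiction.

For $\tau>0$ let $I$ be the supremum of $s^{4-N}\int_{\partial F\cap B_s(x)}\max\{s_F,\tau\}^{-3}d\Ha$ over all $x$ and all $s\le\bar s$. By Theorem \ref{th:reg}(a) it is finite, and the claim gives $I\le C(\beta)+I/2$. Let $\tau\to0$ and cover $\partial F$ by at most $C(\beta)P(F)$ balls of radius $\bar s$.
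\end{proof}

In the next two lemmas $E$ is a set with
\begin{equation}\label{eq:min}
 P_r(E)\le P_r(G)+|E\sd G|\qquad\text{for all }G .
\end{equation}
We put $v:=\eta_r*\chi_E$ and let $F_\Lambda$ be a minimizer of $P(F)+\Lambda|F\sd E|$. It is a $\Lambda$-minimizer. By the coarea formula, the minimality of $E$ and of $F_\Lambda$ may also be tested with functions taking values in $[0,1]$.

For a weight $\zeta\ge0$ let $\zeta^*(x):=\sup_{B_{Lr}(x)}\zeta$, $P^\zeta(G):=\int\zeta\,d|D\chi_G|$ and
\[
 P_r^\zeta(G):=\iint\zeta(x)|\chi_G(x)-\chi_G(y)|k_r(x-y)\,dy\,dx .
\]
Then
\begin{equation}\label{eq:W}
 \int\zeta|\nabla v|\le P_r^{\zeta^*}(E),\qquad\int\zeta|v-\chi_E|\le CrP_r^{\zeta^*}(E),\qquad P_r^\zeta(G)\le P^{\zeta^*}(G).
\end{equation}
The first bound follows from \eqref{eq:rep}, the second by dividing each increment into $L$ equal steps, and the third by integrating along segments. Testing \eqref{eq:min} with $(1-\zeta)\chi_E+\zeta\chi_G$, where $0\le\zeta\le1$ is Lipschitz, gives
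\begin{equation}\label{eq:C}
 P_r^\zeta(E)\le P_r^\zeta(G)+\int_{E\sd G}\big(\zeta+C|\nabla\zeta|^*\big)\,dx .
\end{equation}
Take for $G$ the empty set or the whole torus. For every ball $B=B_\rho(x)$ with $Lr\le\rho\le\frac18$ we get
\begin{equation}\label{eq:crude}
 \|v-\chi_E\|_{L^1(B)}+rP_r^{\chi_B}(E)\le\frac{Cr}\rho\min\big\{|B_{4\rho}(x)\cap E|,|B_{4\rho}(x)\setminus E|\big\}\le Cr\rho^{N-1}.
\end{equation}

Part (i) of the next lemma is a density estimate of the usual type, cf.\ \cite{CRS}. The iteration in (iii) is modelled on large-scale regularity in homogenization \cite{AS}.

\begin{lemma}\label{le:E}
There are $s_0,\beta_1>0$ such that the following holds.
\begin{enumerate}
\item[(i)] If $x\in\partial E$ and $2r\le s\le s_0$, then $|B_s(x)\cap E|\ge cs^N$ and $|B_s(x)\setminus E|\ge cs^N$.
\item[(ii)] If $2\le\Lambda\le1/r$, then $|(E\sd F_\Lambda)\cap B_{1/\Lambda}(x)|\le Cr\Lambda^{1-N}$ for all $x$.
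\item[(iii)] If $s\le\beta_1$ and $|(E\sd H)\cap B_s(x_0)|\le\beta_1s^N$ for a half-space $H$ with normal $e_N$, then
\[
 |x_N-y_N|\le|x'-y'|+Cr\qquad\text{for all }x,y\in\partial E\cap B_{s/8}(x_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The complement of $E$ also satisfies \eqref{eq:min}, so it suffices to estimate $W(t):=|A_t|$, where $A_t:=E\cap B_t(x)$. Taking $G=E\setminus A_t$ in \eqref{eq:min} gives
\begin{equation}\label{eq:dens}
 P_r(A_t)\le4\int_{A_t}\int_{E\setminus A_t}k_r(y-z)\,dz\,dy+W(t).
\end{equation}
For $t=r$ this implies
\[
 (2\|k_r\|_1-1)W(r)\le4\int_{A_r}\int_Ek_r(y-z)\,dz\,dy\le Cr^{-N}W(2r)^{1-1/N}W(r).
\]
As $W(r)>0$, we get $W(2r)\ge cr^N$. Lemma \ref{le:moll}, the bound $\|\eta_r*\chi_A-\chi_A\|_1\le CrP_r(A)$ and Sobolev's inequality give $|A|\le C(r+|A|^{1/N})P_r(A)$ for bounded $A\subset\R^N$. Hence $W(t)^{1-1/N}\le CP_r(A_t)$ for $t\ge2r$, and the last term in \eqref{eq:dens} can be absorbed if $s_0$ is small. Integrating over $t\in(a,a+r)$ yields
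\[
 rW(a)^{1-1/N}\le C\big(W(a+2r)-W(a)\big),\qquad 2r\le a\le s_0 .
\]
Since $W(a)\ge cr^N$, this gives $W(a+2r)^{1/N}\ge W(a)^{1/N}+cr$, and (i) follows.

(ii) Let $F:=F_\Lambda$, $\zeta:=\exp(-b\Lambda\dist(\cdot,x))$ with a small constant $b$, and $V:=\int_{E\sd F}\zeta$. Then $\zeta^*\le(1+C\Lambda r)\zeta$. We use \eqref{eq:C} with $G=F$, and we test the minimality of $F$ with $(1-\zeta)\chi_F+\zeta v$. By \eqref{eq:W},
\begin{align*}
 P_r^\zeta(E)&\le(1+C\Lambda r)P^\zeta(F)+(1+Cb\Lambda)V,\\
 P^\zeta(F)+(1-b)\Lambda V&\le(1+C\Lambda r)P_r^\zeta(E).
\end{align*}
Fix $b$ with $(C+1)b\le\frac14$. From \eqref{eq:C} with $G=\emptyset$ we have $P_r^\zeta(E)\le C\Lambda^{1-N}$, and the second line gives the same bound for $P^\zeta(F)$. Adding the two lines yields $\frac14\Lambda V\le Cr\Lambda^{2-N}$.

(iii) Fix $x\in\partial E\cap B_{s/8}(x_0)$ and a small constant $\theta$. Put $t_k:=\theta^ks/2$ and $\tau_k:=2t_k+(r/t_k)^{1/N}$ for those $k\ge0$ with $t_k\ge r/\beta_1$. Then $\sum_k\tau_k\le C\beta_1^{1/N}$. For $\Lambda_k:=\tau_k/t_k$, part (ii) gives
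\[
 t_k^{-N}|(E\sd F_{\Lambda_k})\cap B_{t_k}(x)|\le C(r/t_k)\tau_k^{1-N}\le C\tau_k .
\]
Starting from $H_0:=H$, we define half-spaces $H_k$ with normals $\nu_k$, and we put $b_k:=t_k^{-N}|(E\sd H_k)\cap B_{t_k}(x)|$. Apply Theorem \ref{th:reg}(c) to $F_{\Lambda_k}$ and $H_k$ in $B_{t_k}(x)$. Let $H_{k+1}$ be the subgraph of the first order Taylor polynomial of $\gamma$ at the projection of $x$. If $\theta$ is small enough, then
\[
 b_{k+1}\le C\theta^{2/5}b_k+C\theta^{-N}\tau_k\le\tfrac12b_k+C\tau_k,\qquad|\nu_{k+1}-\nu_k|\le C(b_k+\tau_k).
\]
As $b_0\le2^N\beta_1$, the construction continues for small $\beta_1$, and $b_k+|\nu_k-e_N|\le C\beta_1^{1/N}$ throughout.

By (i), every point of $\partial E\cap B_{t_k/2}(x)$, including $x$, lies within $Cb_k^{1/N}t_k+2r$ of $\partial H_k$. Given $y$ with $|x-y|\ge r/\beta_1$, choose $k$ with $t_{k+1}\le2|x-y|<t_k$. For small $\beta_1$ we obtain $|x_N-y_N|\le\frac12|x-y|$, hence $|x_N-y_N|\le|x'-y'|$. For $|x-y|<r/\beta_1$ there is nothing to prove.
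\end{proof}

We now sharpen $v$ locally.

\begin{lemma}\label{le:sharp}
There is $\beta_2>0$ with the following property. Let $F:=F_2$ and $B:=B_\rho(x_0)$ with $\sqrt r\le\rho\le\beta_2/100$. Suppose that $B_{100\rho}(x_0)$ is $\beta_2$-flat for $F$, and put
\[
 V:=|(E\sd F)\cap B_{100\rho}(x_0)|,\qquad e:=r^2\rho^{N-3}+r(\rho^{N-4}V)^{1/2}.
\]
Then there is $w\in BV(B;[0,1])$ such that
\begin{equation}\label{eq:sharp}
 \|w-\chi_E\|_{L^1(B)}\le C\rho e,\qquad\int\zeta\,d|Dw|\le\int\zeta|\nabla v|\,dx+Ce
\end{equation}
for all nonnegative $\zeta\in C_c^2(B)$ with $|D^2\zeta|\le\rho^{-2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: definition of $w$.}
If $V>\beta_2(100\rho)^N$, then $w=v$ works by \eqref{eq:crude}. Otherwise both $E$ and $F$ are close to one half-space $H$ in $B_{100\rho}(x_0)$. For small $\beta_2$, Lemma \ref{le:E}(iii) and Theorem \ref{th:reg}(c) apply. We dilate so that $\rho=1$, keep the letter $r$ for the small number $r/\rho$, and choose coordinates with $H=\{x_N<0\}$. Inequality \eqref{eq:min} persists, and now $e=r^2+r\sqrt V$.

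By Lemma \ref{le:E}(i), $\partial E\cap B_{50}(x_0)$ lies in the slab $|x_N|<\frac14$. If $\dist(x_0,\partial H)\ge2$, then $v=\chi_E$ in $B$ and we take $w=v$. Otherwise we may assume $x_0'=0$, and we work in the cylinders $Z_t:=\{|x'|<t,\ |x_N|<t\}$, $t\le5$. There $F=\{\xi<0\}$ with $\xi(x):=x_N-\gamma(x')$, and the norms of $\gamma$ in Theorem \ref{th:reg}(c) are at most $\frac1{10}$. Outside the slab $E$ and $F$ agree with $H$, and we continue them as $H$ along vertical lines. Define
\[
 a(x'):=\int(\chi_E-\chi_H)\,dx_N,\qquad\bar a(x'):=\int(v-\chi_H)\,dx_N,\qquad w:=\chi_{\{x_N<\bar a(x')\}} .
\]
Then $\bar a=\bar\eta_r*a$, where $\bar\eta_r:=\int\eta_r\,dx_N$. Every vertical line meets $\partial E$. So by Lemma \ref{le:E}(iii), over each disc of radius $2Lr$ the function $\chi_E$ passes from $1$ to $0$ within a slab of thickness $Cr$. In particular,
\begin{equation}\label{eq:thin}
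 v=w\quad\text{and}\quad\nabla v=0\qquad\text{where }|x_N-\bar a(x')|>Cr .
\end{equation}

\emph{Step 2: a calibration.}
We use the vertical translates of $\partial F$ as in \cite{Cab,Pag}. We first show that
\[
 \kappa(x):=\int\sgn\big(\xi(y)-\xi(x)\big)k_r(x-y)\,dy
\]
is bounded in $Z_4$. It does not depend on $x_N$, so let $x\in\partial F$. Write $\partial F$ as the graph of a function $\tilde\gamma$ over its tangent plane at $x$. Then $|\nabla\tilde\gamma(h')|\le C|h'|^{2/5}$ and
\[
 \kappa(x)=-2\int_{|h'|<r}\int_0^{\tilde\gamma(h')}k_r(h',t)\,dt\,dh'.
\]
Replace $k_r(h',t)$ by $k_r(h',0)$. For $|h'|<r-Cr^{9/5}$ this changes the inner integral by at most $Cr^{-N}|\tilde\gamma|^3/|h'|^3\le Cr^{6/5-N}$. On the remaining annulus the change is at most $Cr^{2/5-N}$. The total error is $O(r^{1/5})$. The field $\nabla\tilde\gamma/\sqrt{1+|\nabla\tilde\gamma|^2}$ has bounded divergence and differs from $\nabla\tilde\gamma$ by $O(|h'|^{6/5})$. By the divergence theorem, the mean of $\tilde\gamma$ over $\{|h'|=s\}$ has derivative $O(s)$, so it is $O(s^2)$. Since $\int|h'|^2k_r(h',0)\,dh'\le C$, we get $|\kappa|\le C$.

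Let $\psi\in C_c^\infty(Z_4;[0,1])$ equal one on $Z_3$, and put
\[
 g(x):=\int\big(\psi(x)+\psi(y)\big)\sgn\big(\xi(y)-\xi(x)\big)k_r(x-y)\,dy=2\psi(x)\kappa(x)+O(1).
\]
For every set $G$, symmetry in $x$ and $y$ gives
\begin{equation}\label{eq:cal}
 P_r^\psi(G)=\int_Gg+2\iint_{\xi(x)>\xi(y)}\big(\psi(x)+\psi(y)\big)\chi_G(x)\chi_{G^c}(y)k_r(x-y)\,dy\,dx .
\end{equation}
The double integral vanishes for $G=F$. By \eqref{eq:C} and $|g|\le C$, it is at most $CV$ for $G=E$.

Let $A(x'):=\{t:(x',\gamma(x')+t)\in E\}$ and $Q(x',y'):=Q_0(x',y')+Q_0(y',x')$, where
\[
 Q_0(x',y'):=\big|\{(t,t')\in A(x')\times A(y')^c:0<t-t'<r/2\}\big| .
\]
Let $D:=\{(x',y'):|x'|,|y'|<2,\ |x'-y'|<r/4\}$. Since $k_r\ge cr^{-N-1}$ on $B_r$, we have shown
\begin{equation}\label{eq:Q}
 r^{1-N}\iint_DQ\,dx'dy'\le Cr^2V .
\end{equation}

\emph{Step 3: the first inequality.}
For $(x',y')\in D$ put $A:=A(x')$ and $A':=A(y')$. By Step 1, for almost all such pairs both sets agree with a half-line outside a common interval of length $Cr$. We claim that there is $t_0$ with
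\begin{equation}\label{eq:1d}
 |A\sd A'|+|A\sd(-\infty,t_0)|\le C\sqrt Q .
\end{equation}
We may assume that $Q/r^2$ is small, since otherwise this is trivial. For each interval $I$ of length $r/2$ we have $\frac12|I\cap A\setminus A'|^2\le Q$, and likewise with $A$ and $A'$ exchanged. This bounds $|A\sd A'|$.

Next put $n_+(t):=|A\cap(t,t+\frac r4)|$ and $n_-(t):=|(t-\frac r4,t)\setminus A'|$. Then $n_+n_-\le Q$. By continuity there is $t_0$ with $n_+(t_0)=n_-(t_0)\le\sqrt Q$. Whenever $n_+(t)\le\sqrt Q$, we have $n_-(t+\frac r4)\ge\frac r4-C\sqrt Q\ge\frac r8$, and hence $n_+(t+\frac r4)\le\sqrt Q$. Boundedly many steps give $|A\cap(t_0,\infty)|\le C\sqrt Q$. In the same way $|(-\infty,t_0)\setminus A'|\le C\sqrt Q$, and \eqref{eq:1d} follows.

With $u:=a-\gamma$, \eqref{eq:1d} implies $|u(x')-u(y')|+|A\sd(-\infty,u(x'))|\le C\sqrt Q$. We also have, with all terms on the right taken over $\{|x'|<1\}$,
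\[
 \|w-\chi_E\|_{L^1(B)}\le\int|A(x')\sd(-\infty,u(x'))|\,dx'+\|\bar\eta_r*u-u\|_1+\|\bar\eta_r*\gamma-\gamma\|_1 .
\]
The first two terms are at most $Cr^{1-N}\iint_D\sqrt Q$. For the second term this follows by dividing each increment into $4L$ steps. By \eqref{eq:Q} and the Cauchy--Schwarz inequality, they are at most $Cr\sqrt V$. The third term is at most $Cr^2$, because $\bar\eta_r$ is even and $\gamma$ is bounded in $W^{2,2}$.

\emph{Step 4: the second inequality.}
Put $b(x):=\zeta(x',\bar a(x'))-\zeta(x)$. Since $\int\nabla v\,dx_N=(\nabla\bar a,-1)$,
\[
 \int\zeta\,d|Dw|=\int\zeta(x',\bar a)\Big|\int\nabla v\,dx_N\Big|\,dx'\le\int\zeta|\nabla v|+\int b|\nabla v| .
\]
The field $\nu:=\nabla\xi/|\nabla\xi|$ is continuous, depends only on $x'$ and has bounded divergence. By \eqref{eq:W}--\eqref{eq:crude},
\begin{align*}
 \int\psi|\nabla v|&\le P_r^\psi(E)+Cr\le P^\psi(F)+C(r+V),\\
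 \int\psi\,\nu\cdot\nabla v&=-\int v\dv(\psi\nu)\le-P^\psi(F)+C(r+V).
\end{align*}
The function $|\nabla v|+\nu\cdot\nabla v$ is nonnegative, and $|b|\le Cr\psi$ on its support by \eqref{eq:thin}. Hence $\int b\,(|\nabla v|+\nu\cdot\nabla v)\le Cr(r+V)\le Ce$. As $b$ vanishes on the graph of $\bar a$, the remaining term is
\[
 -\int b\,\nu\cdot\nabla v=\int(v-w)\dv(b\nu)\,dx .
\]
On each vertical line $v-w$ has integral zero and is supported in an interval of length $Cr$, while $\dv(b\nu)$ is $C$-Lipschitz in $x_N$. So this term is $O(r^2)$.
\end{proof}

\begin{proposition}\label{pr:second}
Let $N\ge2$. There are $c,C>0$, depending only on $N$, with the following property. For every kernel $\varphi$, every $\lambda\in[1,c/\ve_2]$ and every measurable $E\subset\R^N/\Z^N$,
\[
 \min_F\big\{P(F)+\lambda|F\sd E|\big\}\le(1+C\lambda^2\ve_2^2)\,P_\varphi(E).
\]
\end{proposition}

\begin{proof}
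Call the left-hand side $\Psi$. It suffices to prove $\Psi\le(1+C\lambda^2r^2)P_r(E)$ when $\lambda r$ is small. Indeed, this gives $(1-C\lambda^2\min\{1,r\}^2)\Psi\le P_r(E)$ for all $r$, which we integrate using \eqref{eq:mix}. After a dilation by $\lambda$ we have to show, for small $r$, that
\[
 \min_F\{P(F)+|F\sd E|\}\le(1+Cr^2)P_r(E).
\]
By the triangle inequality we may replace $E$ by a minimizer of $G\mapsto P_r(G)+|G\sd E|$. Such a set is obtained as a superlevel set of a minimizer among $[0,1]$-valued functions. Thus we may assume \eqref{eq:min}.

Let $F:=F_2$ and define $s_F$ with $\beta=\beta_2$. Put $\rho:=\max\{s_F/1000,\sqrt{Tr}\}$, where the constant $T\ge1$ is fixed below. Choose a maximal disjoint family of balls $B_{\rho_j/5}(x_j)$ with $\rho_j:=\rho(x_j)$. Since $\rho$ is $10^{-3}$-Lipschitz, the balls $B_{\rho_j/2}(x_j)$ cover the torus. For the same reason the balls $B_{200\rho_j}(x_j)$ have bounded overlap, and $\rho$ is comparable to $\rho_j$ on them. Take a partition of unity $\zeta_j\in C_c^2(B_{\rho_j}(x_j))$ with $|D^2\zeta_j|\le C\rho_j^{-2}$.

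Let $V_j:=|(E\sd F)\cap B_{100\rho_j}(x_j)|$, and let $\mathcal I$ be the set of indices for which $B_{100\rho_j}(x_j)$ meets $\partial F$. By Theorem \ref{th:reg}(a) and Lemma \ref{le:scale},
\begin{equation}\label{eq:sum}
 \sum_{j\in\mathcal I}\rho_j^{N-4}\le C\int_{\partial F}\rho^{-3}\,d\Ha\le CP(F).
\end{equation}
In each ball we choose $w_j$ satisfying \eqref{eq:sharp} with a number $e_j$ in place of $e$.
\begin{itemize}
\item If $j\notin\mathcal I$, let $w_j:=v$. By \eqref{eq:crude} we may take $e_j=r\rho_j^{-2}V_j\le V_j/T$.
\item If $j\in\mathcal I$ and $\rho_j=\sqrt{Tr}$, let $w_j:=v$ and $e_j=r\rho_j^{N-2}=Tr^2\rho_j^{N-4}$.
\item Otherwise Lemma \ref{le:sharp} applies, and $e_j\le r^2\rho_j^{N-4}+r(\rho_j^{N-4}V_j)^{1/2}$.
\end{itemize}
The function $w:=\sum_j\zeta_jw_j$ has derivative $\sum_j\zeta_jDw_j+\sum_j(w_j-\chi_E)\nabla\zeta_j$. The minimality of $F$, \eqref{eq:W} and \eqref{eq:sum} give
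\begin{align*}
 P(F)+2|F\sd E|&\le\Reg01(w)+2\|w-\chi_E\|_1\le\int|\nabla v|+C\sum_je_j\\
 &\le P_r(E)+\frac CT|F\sd E|+CTr^2P(F)+Cr\sqrt{P(F)\,|F\sd E|}.
\end{align*}
Fix $T\ge2C$. Young's inequality yields $(1-Cr^2)P(F)+|F\sd E|\le P_r(E)$.
\end{proof}

\begin{theorem}\label{th:per}
Let $\Omega=\R^N/\Z^N$ with $N\ge2$. Let $p=1$, $2\le q\le\infty$ and $\|\fd\|_q\le M$. There is $C=C(N,q,\alpha,M)$ such that for every kernel $\varphi$
\[
 \tfrac12\|f_\varphi-f\|_2^2\le m_0-m_\varphi\le C\ve_2^{2\vartheta(q)} .
\]
\end{theorem}

\begin{proof}
On the torus $\Reg\varphi1\le\Reg01$, so the first inequality follows from \eqref{eq:strong}. Dividing all functions by $\alpha$, we may assume $\alpha=1$. Write $\ve:=\ve_2$ and
\[
 \Delta(t):=\min J_{0,t}-\min J_{\varphi,t},\qquad\Theta(t):=\int(|\fd|-t)_+\,dx .
\]
By the coarea formula and \eqref{eq:level}, $m_0-m_\varphi$ is the sum of $\int_0^\infty\Delta(t)\,dt$ and the same expression for the data $-\fd$. We claim that for all $t,\lambda>0$
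\begin{equation}\label{eq:Delta}
 \Delta(t)\le C(1+\lambda^2)\ve^2\,\Theta(t)+\Theta(\max\{\lambda,t\}).
\end{equation}
Let $E$ minimize $J_{\varphi,t}$. Comparison with the empty set gives $P_\varphi(E)\le\Theta(t)$ and $\Delta(t)\le\Theta(t)$. This proves \eqref{eq:Delta} if $\lambda\le t$ or $(1+2\lambda)\ve>c$. Otherwise let $F$ be the set from Proposition \ref{pr:second} with parameter $1+2\lambda$. Since $|t-\fd|\le2\lambda+(|\fd|-\lambda)_+$,
\[
 \Delta(t)\le J_{0,t}(F)-J_{\varphi,t}(E)\le P(F)+2\lambda|F\sd E|-P_\varphi(E)+\Theta(\lambda),
\]
and \eqref{eq:Delta} follows.

We integrate \eqref{eq:Delta} with a suitable $\lambda=\lambda(t)$, noting that $\int_0^\infty\Theta=\frac12\|\fd\|_2^2$. For $q=\infty$ the choice $\lambda=M$ gives $C\ve^2$. For $3\le q<\infty$ take $\lambda(t)=\lambda_0t^{1/(q-1)}$ with $\lambda_0=\ve^{-2/(q+1)}$. Since $2q/(q-1)\le q$,
\[
 \int_0^\infty\Delta\le C\ve^2+C\lambda_0^2\ve^2\int|\fd|^{2q/(q-1)}+\lambda_0^{1-q}\int|\fd|^q\le C\ve^{2(q-1)/(q+1)} .
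\]
For $2\le q\le3$ take $\lambda(t)=\min\{\sqrt{t/\ve},1/\ve\}$. Then $\lambda^2\ve^2=\min\{\ve t,1\}$ and $\max\{\lambda,t\}=\max\{\sqrt{t/\ve},t\}$. Hence
\[
 \int_0^\infty\Delta\le C\ve^2+C\int\min\{|\fd|^2,\ve|\fd|^3\}\le C\ve^{q-2}.\qedhere
\]
\end{proof}

\section{Optimality of the Convergence Rates}

Let $p=\alpha=1$. We use the kernels $\chi_{B_r}/|B_r|$, which also appear in the numerical schemes of \cite{PS}. For them $\ve_1$ and $\ve_2$ are comparable to $r$.

We pass from level sets to functions as follows. Suppose that for some set $H$ and almost all $|t|<2$ we have $|\{u_1>t\}\sd H|\le d_1$ and $|\{u_2>t\}\sd H|\ge d_2$. Then
\begin{equation}\label{eq:conv}
 \|u_1-u_2\|_2^2\ge d_2-2d_1 .
\end{equation}
Indeed, outside a set of measure $2d_1$ we have $u_1>\frac32$ on $H$ and $u_1<-\frac32$ on $H^c$. Outside that set, $|u_1-u_2|\ge1$ on $\{u_2>t\}\sd H$ whenever $|t|<\frac12$.

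Below, $E_t:=\{f_r>t\}$ and $F_t:=\{f>t\}$, and we consider only those $|t|<2$ for which these sets minimize \eqref{eq:level}.

\subsection{The Case of a Bounded Domain}

A narrow notch in the boundary attracts an edge of $f$, but it is almost invisible to the double integral.

\begin{theorem}\label{th:lowdom}
There are a bounded Lipschitz domain $\Omega\subset\R^2$ and $M,c>0$ with the following property. For every small $r$ there is a datum with values $\pm M$ such that $\|f_r-f\|_2^2\ge cr$. There is also a $C^1$-domain for which this holds with $cr/|\log r|$ in place of $cr$.
\end{theorem}

\begin{proof}
Take a smooth bounded convex domain between $(-2,2)\times(0,1)$ and $\R\times(0,1)$, and $b\in C_c^\infty(-1,1)$ with $0\le b\le b(0)=1$. We obtain $\Omega$ by removing the notches
\[
 T_j:=\big\{0<x_2\le\theta_j4^{-j}b\big(4^j(x_1-2^{-j})\big)\big\},\qquad j\ge4 .
\]
For $\theta_j=1$ the domain is Lipschitz, and for $\theta_j=1/j$ it is $C^1$. Choose $k$ with $\kappa r/4<4^{-k}\le\kappa r$, and put $h:=\theta_k4^{-k}$ and $d:=c_1h^{2/3}$. The constants $M,c_1,\kappa$ will be fixed in this order, and then $r$ is taken small, so that $4^{-k}\ll d\ll2^{-k}$.

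Translate $x_1$ so that the tip of $T_k$ is $(d,h)$. Let $H:=\Omega\cap\{x_1<0\}$ and $\fd:=M(2\chi_H-1)$. Up to an additive constant, the integral in \eqref{eq:level} equals $\int_{E\sd H}|\fd-t|$, and its integrand lies in $[M-2,M+2]$.

\emph{The nonlocal problem.}
The set $G:=\{16x_1^2<x_2<1\}$ meets no notch other than $T_k$. Let $\zeta(x_1)$ be a cut-off function that equals one near $0$ and vanishes for $|x_1|\ge\frac18$. Let $z$ be a Lipschitz unit vector field on $\overline G\cap\{|x_1|\le\frac16\}$ that is tangent to $\partial G$ and equals $e_1$ for $x_1=0$. Put
\[
 g(x):=\int_G\big(\zeta(x_1)+\zeta(y_1)\big)\sgn\Big(z\big(\tfrac{x+y}2\big)\cdot(y-x)\Big)k_r(x-y)\,dy,\qquad x\in G .
\]
Then $|g|\le C_0$ with an absolute constant. To see this, freeze $\zeta$ at $x$. Freeze $z$ at $x$ if $B_r(x)\subset G$, and at the nearest boundary point otherwise. This costs $O(r\|k_r\|_1)=O(1)$, since the sign changes only for directions in an angle $O(r)$. In the second case we also replace $G$ by its tangent half-plane, at a cost of at most $C\int_0^rs^2\,r^{-2}s^{-1}ds\le C$. The resulting integral vanishes by reflection.

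As in \eqref{eq:cal}, $P_r(E;G)\ge\int_{E\cap G}g$ for every $E$. For $E=H$ the defect is $O(r^2)$, since it comes only from pairs across $\{x_1=0\}$ with $|x_1-y_1|\le Cr|x-y|$. Moreover, $P_r(H;\Omega)\le P_r(H;G)+Cr^2$, because $(\Omega\setminus G)\cap\{|x_1|<r\}$ has area $O(r^3)$. Finally, the pairs with a point in $T_k$ contribute at most $C|T_k|/r\le C\kappa h$ to $P_r(E;G)$. Thus for all $E\subset\Omega$
\[
 P_r(E;\Omega)\ge P_r(H;\Omega)-C_0|E\sd H|-C(\kappa h+r^2).
\]
With $M:=C_0+3$, comparison with $H$ gives $|E_t\sd H|\le C(\kappa h+r^2)$.

\emph{The local problem.}
Replace the lower part of the edge of $H$ by the segment from $(0,h+\sqrt d)$ to $(d,h)$. The new set has perimeter at most $1-h+d^{3/2}$ and differs from $H$ by an area of at most $2d^{3/2}$. If $c_1$ is small, comparison with this set gives $P(F_t)\le1-h/2$.

Let $s:=|x_1|$. All notches lie in $\{x_2\le As^{3/2}\}$, where $A\ge1$ depends only on $c_1$. Put $B:=17A^2$ and
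\[
 \psi:=\big(x_2-2As(\sqrt s-x_2)_+\big)_+,\qquad Z:=(1-Bs)_+(\partial_2\psi,-\partial_1\psi).
\]
For $s<1/B$ the function $\psi$ vanishes on the lower boundary of $\Omega$ and equals one on the upper boundary. It satisfies $0\le\partial_2\psi\le1+2As$ and $|\partial_1\psi|\le3A\sqrt s$. Hence $|Z|\le1$, $|\dv Z|\le2B$, $\int_H\dv Z=1$, and $Z$ has zero normal trace. It follows that $P(F_t)\ge\int_{F_t}\dv Z\ge1-2B|F_t\sd H|$, so $|F_t\sd H|\ge h/(4B)$.

Now fix $\kappa$ small. Since $r^2=o(h)$, \eqref{eq:conv} gives $\|f_r-f\|_2^2\ge ch\ge c\,\theta_kr$.
\end{proof}

\subsection{The Periodic Case}

Here we use oscillations that the total variation averages out but the double integral follows.

\begin{theorem}\label{th:lowper}
Let $\Omega=\R^N/\Z^N$ with $N\ge2$, and let $2\le q\le\infty$. There are $M,c>0$ such that for all small $r$
\[
 \sup_{\|\fd\|_q\le M}\|f_r-f\|_2\ge c\,r^{\vartheta(q)} .
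\]
\end{theorem}

\begin{proof}
\emph{The case $q\le3$.}
The functional $\Reg r1$ is Lipschitz on $L^1$ with constant $2\|k_r\|_1=:C_1/r$, so $|f_r-\fd|\le C_1/r$. Let $b$ be $1$-periodic, equal to $1$ and to $-1$ on one interval of length $r^q/2$ each, and zero elsewhere. Put $\fd(x):=2C_1r^{-1}b(nx_1)$, so that $\|\fd\|_q=2C_1$. For large integers $n$, $\fd$ is the divergence of a periodic field bounded by one, and hence $f=0$. But $\|f_r\|_2^2\ge C_1^2r^{q-2}$.

\emph{The case $q>3$.}
Let $|x_N|\le\frac12$, $H:=\{x_N<0\}$ and $S:=\{|x_N-d|<a\}$. Put
\[
 \fd:=11(2\chi_H-1)+g,\qquad g:=\lambda\sin(x_1/\ell)\chi_S .
\]
Here $\ell\in[\kappa r/2,\kappa r]$ is such that $1/(2\pi\ell)$ is an integer, and
\[
 \lambda:=\lambda_1r^{-2/(q+1)},\qquad a:=c_2\lambda\ell r,\qquad d:=\lambda a/56 .
\]
We fix $c_2$ small, then $\kappa$ small, then $\lambda_1$ large. For small $r$ we have $2a\le d\le r/4$ and $\lambda\ell\le1$, and $\|g\|_q\le\lambda(2a)^{1/q}$ stays bounded. After adding a constant, \eqref{eq:level} becomes
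\[
 J_{r,t}(E)=P_r(E)+\int_{E\sd H}\omega_t-\int_Eg,\qquad9\le\omega_t\le13,
\]
and likewise for $J_{0,t}$. Both functionals take the value $2$ at $H$.

Let $\zeta(x_N):=\max\{-1,\min\{1,2-8|x_N|\}\}$. The field
\[
 -\lambda\ell\cos(x_1/\ell)\chi_S\,e_1+\sqrt{1-\lambda^2\ell^2}\,\zeta\,e_N
\]
is bounded by one. Integrating its divergence over $F_t$ gives $P(F_t)-\int_{F_t}g\ge2-2\lambda^2\ell^2-8|F_t\sd H|$. Therefore
\[
 |F_t\sd H|\le2\lambda^2\ell^2\le C\kappa d .
\]

For the nonlocal problem let $E^*:=\{x_N<\gamma(x')\}$ with $\gamma:=d+a\sin(x_1/\ell)$. The increment $\Gamma:=\gamma(x'+h')-\gamma(x')$ has mean zero in $x'$, and $|\Gamma|\le\min\{2a,a|h|/\ell\}$. From
\[
 |h_N-\Gamma|\le|h_N|-\Gamma\sgn h_N+2|\Gamma|\chi_{\{|h_N|<2a\}}
\]
we obtain $P_r(E^*)\le2+Ca^2/(\ell r)\le2+\lambda a/4$ for small $c_2$. As $\int_{E^*}g=\lambda a/2$ and $|E^*\sd H|=d$, it follows that $J_{r,t}(E_t)\le J_{r,t}(E^*)\le2-d$.

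On the other hand, calibrating with $\frac12(\zeta(x_N)+\zeta(y_N))\sgn(y_N-x_N)$ as in \eqref{eq:cal} gives, for every $E$,
\[
 P_r(E)\ge2+4X-C|E\sd H|,\qquad X:=\iint_{0<y_N<x_N<1/8}\chi_E(x)\chi_{E^c}(y)k_r(x-y)\,dy\,dx .
\]
Integrate $\chi_E(x)\le\chi_E(x)\chi_{E^c}(y)+\chi_E(y)$ over $x\in S$, $0<y_N<d/2$ and $|x'-y'|<r/2$. This yields $d\,|E\cap S|\le Cr^2X+Ca|E\sd H|$, and hence
\[
 \int_Eg\le\lambda|E\cap S|\le\frac{C}{\kappa\lambda_1}X+C|E\sd H| .
\]
For large $\lambda_1$ we get $J_{r,t}(E)\ge2-C|E\sd H|$, with $C$ independent of $\kappa$ and $\lambda_1$. Thus $|E_t\sd H|\ge d/C$. If $\kappa$ is small, \eqref{eq:conv} gives $\|f_r-f\|_2^2\ge cd\ge c\,r^{2(q-1)/(q+1)}$.
\end{proof}

\end{document}
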